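\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\av}{\operatorname{av}}

\title{\LARGE \bf Robustness to a few leaders in asynchronous\\ $k$-nearest-neighbors opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge k$ agents that are selected one at a time, independently and uniformly at random, and move to the average of the $k$ opinions nearest to their own. No outsider can move an exact consensus of this dynamics. We ask whether $\ell$ leaders, free to express any opinions, can move an approximate one. Call consensus robust if, whatever the leaders do, the agents almost surely reach consensus and travel an expected distance bounded by a constant times their initial spread. For $k\ge C\ell^4$, with $C$ a large absolute constant, we prove in every dimension that consensus is robust if and only if $n+2\ell<2k$ when the leaders address everybody alike, and if and only if $n+4\ell<2k$ when they can personalize their opinions. The condition $n+8\ell<2k$ is sufficient for all parameters. Whenever $k\ge2$ and $n+4\ell>2k$, personalized leaders can bring all agents to any target from an open set of configurations that comes arbitrarily close to every consensus.
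\end{abstract}

\section{Introduction}

Users of online platforms read a limited number of items, and these tend to be the ones closest to their views. Rossi and Frasca~\cite{RF18} modeled this situation by letting one random agent at a time adopt the average of the $k$ nearest opinions. They proved that $n<2k$ agents almost surely reach consensus. They also noted that $k$ agents with a common opinion ignore every newcomer, and inferred that the model does not lend itself to control through leaders. This would set it apart from bounded confidence models, where one strategic agent can produce consensus~\cite{Kurz} and move it to a chosen value~\cite{DMJ}. Later papers on nearest-neighbor interactions have dealt with sampled neighborhoods~\cite{RF20} and with solutions, equilibria and stability in continuous time~\cite{CFR,CFPR}.

The immunity observed in~\cite{RF18} requires opinions to be exactly equal, whereas the dynamics generally makes them equal only in the limit. The distinction matters because the model has no length scale. A leader who stands among the agents has the same relative influence however small their disagreement is. The question is therefore whether leaders can keep the residual disagreement alive and use it to move the group.

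In this paper we answer this question for $\ell$ leaders, who are either \emph{public} (they speak before knowing who will listen) or \emph{personalized} (they tailor their opinions to the listener). We set $L=\ell$ in the first case and $L=2\ell$ in the second, and we assume $n\ge k\ge2$. There are three results. (1) If $n+4\ell>2k$, personalized leaders can steer the whole group to any target, from an open set of arbitrarily small perturbations of a consensus. One leader is thus enough for every $n\ge 2k-3$. (2) If $n+2L\ge2k$ and $n>k$, the leaders can prevent consensus from suitable initial conditions. (3) If $n+2L<2k$ and $k\ge10^{12}\ell^4$, then from every initial condition and against every strategy the agents almost surely reach consensus, with an expected displacement at most proportional to their initial spread. The same holds for all $k$ if $n+8\ell<2k$. Results (2) and (3) locate the threshold exactly for fixed $\ell$ and large $k$. In this regime it is the large groups that can be swayed.

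The closest earlier results come from fault-tolerant learning, where nearest-neighbor averaging is used to filter out Byzantine nodes. In our notation, Gaucher, Dieuleveut and Hendrikx~\cite[Theorems 3.3 and 4.1]{GDH} prove a one-step mean square contraction for $k=n$ and $8\ell<n$. Our Lemma~\ref{lem:var} extends this condition to general $k$, but it is not sharp. Farhadkhani et al.~\cite{FGG} take $k=n-\ell$ and tolerate a fraction of faulty nodes up to $1/5$, which corresponds to $n+2\ell<2k$. Their protocol proceeds in rounds, in each of which every correct node updates once. Without rounds, an agent can be pulled many times while others wait, and a single leader can make the disagreement arbitrarily large with positive probability (Example~\ref{ex:run}). For the same reason the proof in~\cite{RF18}, which needs a non-increasing diameter, does not extend. Our proof follows the mean square approach to randomized gossip~\cite{BGPS}, with the variance replaced by the cost of a soft enclosing ball, a quantity akin to the one used for outlier detection in~\cite{TD}. Our negative results use two opposed camps, a standard device in Byzantine agreement.

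\section{The dynamical model}

Let $n\ge k\ge2$ and $\ell,d\ge1$ be integers. The \emph{followers} $i\in V=\{1,\dots,n\}$ have opinions $x_i\in\R^d$, which form the configuration $\xx$. The Euclidean norm is $|\cdot|$. At time $t$ the leaders express opinions $z_1,\dots,z_\ell\in\R^d$ and a follower $i=I(t)$ is selected. Among the $n+\ell$ opinions, its own included, it takes the $k$ nearest to $x_i$. Ties may be broken by any fixed rule. If these opinions belong to the set $A_i$ of followers and the set $J_i$ of leaders, then $x_i$ is replaced by
\begin{equation}\label{eq:model}
F_i=\frac1k\Big(\sum_{b\in A_i}x_b+\sum_{h\in J_i}z_h\Big).
\end{equation}
The other followers stay put. Without leaders and with $d=1$, this is the model of~\cite{RF18}. Unless stated otherwise, the $I(t)$ are independent and uniform on $V$.

A \emph{strategy} gives the leaders' opinions at time $t$ as measurable functions of $\xx(0),I(0),\dots,I(t-1)$ if the leaders are public, and of $I(t)$ as well if they are personalized. There is no limit on how fast a leader changes opinion. In our constructions, the leaders that are not mentioned are placed too far away to be heard. We write
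\[
s=2k-n,\qquad \Delta=s-2L,\qquad
\sigma^2(\xx)=\min_{c\in\R^d}\av_i|x_i-c|^2,
\]
where $\av_i$ is the average over $i\in V$. A configuration is a \emph{consensus} if $\sigma(\xx)=0$.

We say that \emph{consensus is robust} if there is a constant $K=K(n,k,\ell)$ such that, for every $\xx(0)$ and every strategy, $\xx(t)$ converges almost surely to a consensus and
\begin{equation}\label{eq:robust}
\E\sum_{t\ge0}\sum_{i\in V}|x_i(t+1)-x_i(t)|\le K\,\sigma(\xx(0)).
\end{equation}

The nearest-neighbor rule has two consequences that we use repeatedly. A leader that is heard is at least as close to $x_i$ as a follower that is not. Hence, wherever the origin is,
\begin{equation}\label{eq:leader}
|z_h|\le2|x_i|+|x_b|\qquad\text{for } h\in J_i,\ b\in V\setminus A_i .
\end{equation}
Moreover, the mean of the $k$ smallest distances from $x_i$ is at most the mean of any $k$ or more of them. Hence
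\begin{equation}\label{eq:step}
|F_i-x_i|\le\frac1{|S|}\sum_{b\in S}|x_b-x_i|\qquad\text{for } S\subseteq V,\ |S|\ge k .
\end{equation}
In particular, $k$ followers with the same opinion never move.

\section{Equilibria sustained by leaders}

In this section we look for configurations that personalized leaders can keep at rest with some room to spare.

Let $O_i$ be the set of pairs $(\xx,y)$, with $y\in\R^d$, for which there are an integer $1\le j\le\min\{\ell,k-1\}$ and a set $A$ of $k-j$ followers such that
\begin{equation}\label{eq:send}
\max_{b\in A}|x_b-x_i|<r:=\min_{b\in V\setminus A}|x_b-x_i|,
\qquad
\Big|k(y-x_i)-\sum_{b\in A}(x_b-x_i)\Big|<jr .
\end{equation}
The set $O_i$ is open. If $(\xx,y)\in O_i$, the leaders can send $i$ to $y$. Indeed, let $j$ of them express the opinion $z=(ky-\sum_{b\in A}x_b)/j$. Then $|z-x_i|<r$, so $i$ hears exactly $A$ and these $j$ leaders, and $F_i=y$.

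We call $\xx$ \emph{movable} if $(\xx,x_i)\in O_i$ for every $i$. The movable configurations form an open set that is invariant under translations and dilations of $\R^d$.

\begin{lemma}\label{lem:movable}
Movable configurations exist if and only if $n+4\ell>2k$.
\end{lemma}
\begin{proof}
Let $\xx$ be movable. Its diameter $D$ is positive. Choose $i,i'$ and a unit vector $\omega$ with $x_i-x_{i'}=D\omega$, and let $(A,j)$ and $(A',j')$ be given by~\eqref{eq:send} for these two followers. Then
\[
\sum_{b\in A}(x_i-x_b)\cdot\omega+\sum_{b\in A'}(x_b-x_{i'})\cdot\omega<(j+j')D .
\]
All terms are nonnegative, and each $b\in A\cap A'$ contributes $D$ in total. Since $|A\cap A'|\ge s-j-j'$, we get $s<2(j+j')\le4\ell$.

Conversely, let $s<4\ell$. We construct a movable configuration on a line.

Suppose first that $s\ge2$. Let $p=\lfloor s/2\rfloor\le2\ell-1$ and $q=\lceil s/2\rceil\le2\ell$, and note that $p+q\le k$. Give distinct opinions in $[1,1+\xi]$ to a right group of $k-p$ followers, and distinct opinions in $[-\xi',0]$ to a left group of $k-q$ followers. For $i$ on the right, take $j=\lfloor p/2\rfloor+1\le\min\{p,\ell\}$, and let $A$ consist of the right group and the $p-j$ nearest followers on the left. As $\xi,\xi'\to0$ we have $r\to1$ and $|\sum_{b\in A}(x_b-x_i)|\to p-j<j$. So~\eqref{eq:send} holds with $y=x_i$ for all small $\xi,\xi'$. Fix such a $\xi$ and the right group. For $i$ on the left, take $j=\lceil q/2\rceil$, and let $A$ consist of the left group and the $q-j$ nearest followers on the right. In the limit $\xi'=0$ the sum has $q-j\le j$ nonzero terms, each smaller than $r$. So~\eqref{eq:send} holds with $y=x_i$ in this limit, and hence for small $\xi'$.

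Suppose now that $s<2$. Write $n=g(k-1)+m$ with $g\ge2$ and $0\le m\le k-2$. Put one follower at $(-1)^h(1+h\xi)$ for each $h=1,\dots,2k-2$, with $\xi$ small. This makes two groups of size $k-1$, near $-1$ and $1$. Put $g-2$ further groups of size $k-1$ at $2,\dots,g-1$, and $m$ followers at $0$. We take $j=1$ for everybody. A member of a group of size $k-1$ satisfies~\eqref{eq:send} with $A$ equal to its group. For a follower at $0$, let $A$ consist of the $m$ followers at $0$ and those with $h\le k-1-m$. The sum in~\eqref{eq:send} alternates and its terms increase in modulus. Its modulus is therefore at most $1+(k-1-m)\xi<r$.
\end{proof}

\section{Loss of robustness}

We first show that leaders who can keep a configuration at rest in this way can also take it anywhere.

\begin{theorem}\label{thm:steer}
Let $n+4\ell>2k$ and let the leaders be personalized. The open set of movable configurations contains points arbitrarily close to every consensus. For every movable $\xx(0)$ and every $c\in\R^d$, there is a strategy under which all opinions converge to $c$, along every update sequence that selects each follower infinitely often.
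\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:movable} and invariance. By invariance again, the configuration $\xx^u$ with entries $x_i^u=c+u(x_i(0)-c)$ is movable for every $u\in(0,1]$. As $u$ ranges over a compact subinterval of $(0,1]$, the pairs $(\xx^u,x_i^u)$ form a compact subset of the open set $O_i$. Subdividing each interval $[2^{-h-1},2^{-h}]$ finely enough, we obtain a sequence $1=u_0>u_1>\cdots$ that tends to $0$ and has the following property: if $x_b\in\{x_b^{u_m},x_b^{u_{m+1}}\}$ for all $b$, then $(\xx,x_i^{u_{m+1}})\in O_i$ for all $i$.

The strategy works in phases. In phase $m$, whenever $i$ is selected, the leaders send it to $x_i^{u_{m+1}}$ or keep it there. The phase ends when every follower has been selected, and the configuration is then $\xx^{u_{m+1}}$. Every phase ends, and during phase $m$ we have $|x_i-c|\le u_m|x_i(0)-c|$.
\end{proof}

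For instance, if the initial opinions are independent and uniform in a ball, they are movable with a positive probability that does not depend on the radius. The next result covers public leaders and the case of equality.

\begin{prop}\label{prop:split}
Let $n>k$.
\begin{itemize}
\item[(i)] If $n+2L\ge2k$, there are an initial configuration and a strategy for which the diameter stays at least $1$ along every update sequence. In particular, consensus is not robust. Public leaders can achieve this with constant opinions.
\item[(ii)] If $n+2\ell>2k$, then from a suitable initial configuration public leaders can make the diameter tend to infinity almost surely.
\end{itemize}
\end{prop}
\begin{proof}
We work on a line.

(i) If $n\ge2k$, put at least $k$ followers at each of $\pm1$. Otherwise $1\le s\le\min\{2L,k-1\}$. Let $(p,q)=(s,0)$ for public leaders and $(p,q)=(\lceil s/2\rceil,\lfloor s/2\rfloor)$ for personalized ones, so that $p,q\le2\ell$. Start with a right group $R$ of $k-p$ followers at $1$ and a left group of $k-q$ followers at $-1$. We keep these groups in $(\frac12,1]$ and $[-1,-\frac12)$.

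Let $i\in R$ be selected, and let $y_1\le y_2\le\cdots$ be the moduli of the $k-q>p$ opinions on the left. Place $j=\lceil p/2\rceil$ leaders at
\[
z=\frac1j\Big(\frac p2+y_1+\dots+y_{p-j}\Big).
\]
Then $0<z\le1+y_{p-j+1}$, and $x_i>\frac12$ gives $|z-x_i|<x_i+y_{p-j+1}$. Thus $i$ averages the opinions of $R$, those of the $j$ leaders, and $-y_1,\dots,-y_{p-j}$. The result is $\frac1k(\sum_{b\in R}x_b+\frac p2)\in(\frac12,1]$. If $q\ge1$, the left group is treated symmetrically. If $q=0$, the left group never moves and $z$ is constant.

(ii) Put $m=\min\{k-1,n-k\}$ followers, forming a set $R$, at $1$. Put the others at $0$, where they stay because there are at least $k$ of them. Then $p=k-m$ lies in $[1,2\ell-1]$. Let $j=\lfloor p/2\rfloor+1\le\min\{p,\ell\}$ and $\xi=1/(2k)$. As long as the opinions of $R$ lie in $\{1,1+\xi\}$, place $j$ leaders at
\[
z=\frac1j\Big(k(1+\xi)-\sum_{b\in R}x_b\Big).
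\]
We have $0<z\le(p+\frac12)/j<2$. So a selected member of $R$ hears $R$, the $j$ leaders and $p-j$ followers at $0$, and it goes to $1+\xi$. Once all of $R$ has been selected, the initial configuration has been dilated by $1+\xi$, and we repeat.
\end{proof}

\begin{example}\label{ex:run}
Let $n\ge k$ be arbitrary. Put $k-1$ followers at $1$ and the others at $0$. As long as only the first $k-1$ are selected, one public leader can apply the strategy in (ii) with $p=j=1$. Every diameter is therefore exceeded with positive probability, even when $n+2L<2k$.
\end{example}

\section{Convergence to consensus}

We now prove robustness below the threshold. In view of Example~\ref{ex:run}, we look for functions that decrease on average. Throughout the lemmas we fix the strategy and condition on the past. Then $\xx=\xx(t)$ is fixed, and so are the sets $A_i,J_i$ and the opinion $F_i$ that would result from selecting $i$. We write $j_i=|J_i|$ and $\xx^+=\xx(t+1)$.

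\subsection{Far from the threshold}

\begin{lemma}\label{lem:var}
If $n+8\ell<2k$, then
\[
\E\,\sigma^2(\xx^+)\le\Big(1-\frac{s-8\ell}{2kn}\Big)\sigma^2(\xx).
\]
\end{lemma}
\begin{proof}
Put the origin at the mean of the followers and write $\sigma=\sigma(\xx)$. Fix $i$, and let $j=j_i$, $\alpha=|A_i|=k-j$ and $m=n-\alpha\ge j$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{b\in A_i}x_b\Big|=\Big|\sum_{b\in V}\Big(\mathbf 1_{A_i}(b)-\frac\alpha n\Big)x_b\Big|\le\sigma\sqrt{\alpha m}.
\]
Suppose that $j\ge1$. Some $b\notin A_i$ has $|x_b|\le\sigma\sqrt{n/m}$, so~\eqref{eq:leader} gives
\[
k|F_i|\le\sigma\big(\sqrt{\alpha m}+j\sqrt{n/m}\big)+2j|x_i| .
\]
The hypothesis implies $n<2\alpha$ and $7j<\alpha$. Hence
\begin{align*}
\big(\sqrt{\alpha m}+j\sqrt{n/m}\big)^2
&=\alpha m+2j\sqrt{\alpha n}+j^2+j^2\alpha/m\\
&\le\alpha m+\big(2\sqrt2+\tfrac17+1\big)j\alpha
\le\alpha(m+4j)\le(n/2+2j)^2 .
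\end{align*}
Therefore $k|F_i|\le(n/2+2\ell)\sigma+2\ell|x_i|$, and this also holds when $j=0$. By Minkowski's inequality, $\av_i|F_i|^2\le\theta^2\sigma^2$ with $\theta=(n+8\ell)/(2k)<1$. Taking $c=0$ in the definition of $\sigma^2(\xx^+)$, we obtain
\[
\E\,\sigma^2(\xx^+)\le\sigma^2+\tfrac1n\big(\av_i|F_i|^2-\sigma^2\big)\le\big(1-\tfrac{1-\theta}n\big)\sigma^2. \qedhere
\]
\end{proof}

\subsection{Near the threshold}

In this subsection we assume
\begin{equation}\label{eq:H}
2L<s\le10\ell,\qquad k\Delta^3\ge10^{12}\ell^4 .
\end{equation}
Set $\lambda=\ell/k$ and $\eta=10^{-4}\Delta/\ell$. Then
\[
\Delta\le8\ell,\qquad\eta\le\tfrac1{10},\qquad\lambda\le\eta^3,\qquad1.99k\le n<2k .
\]

The difficult configurations consist of two camps. A follower between the camps raises the variance when it joins one of them, although the camps get no farther apart. To make such moves cheap, we use a penalty that vanishes on a large ball:
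\[
W(\xx)=\min_{c\in\R^d,\ a\ge0}\Big\{\frac{\eta}{1-\eta}\,a^2+\av_i\big(|x_i-c|-a\big)_+^2\Big\}.
\]
The choice $a=0$ and the inequality $(a+e)^2\le a^2/(1-\eta)+e^2/\eta$ give
\begin{equation}\label{eq:equiv}
\eta\,\sigma^2(\xx)\le W(\xx)\le\sigma^2(\xx).
\end{equation}

Suppose that $\xx$ is not a consensus. The minimum is attained, and $a>0$ at a minimizer, because the right derivative in $a$ is negative at $a=0$. After a translation and a dilation of all opinions, we may assume that $c=0$ and $a=1-\eta$ is a minimizer. Write
\[
x_i=|x_i|u_i,\qquad F_i=|F_i|\omega_i,\qquad e_i=(|x_i|-a)_+,\qquad g_i=|F_i|-1,
\]
where $u_i$ and $\omega_i$ are unit vectors. The minimized function is differentiable for $a>0$, and its stationarity conditions are
\begin{equation}\label{eq:stat}
\av_i e_i=\eta,\qquad\sum_{i\in V}e_iu_i=0 .
\end{equation}
Finally, let
\[
\beta_i=|e_i-\eta|,\qquad\tau^2=\av_i\beta_i^2,\qquad\zeta_i=2\beta_i+2\tau,\qquad G_i=\Big|\sum_{b\in A_i}x_b\Big| .
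\]
Then $|x_i|\le a+e_i\le1+\beta_i$, $\ \av_i\zeta_i^2\le(4\tau)^2$, and $W(\xx)=\eta+\tau^2$. The next three lemmas use this normalization. The first bounds a single update.

\begin{lemma}\label{lem:single}
Let $A\subseteq V$ with $|A|\le k$. Put $\varepsilon_b=1$ for $b\in A$ and $\varepsilon_b=-1$ otherwise. For every unit vector $\omega$,
\begin{equation}\label{eq:half}
\sum_{b\in A}x_b\cdot\omega\le k-\frac14\sum_{b\in V}e_b|u_b-\varepsilon_b\omega|^2 .
\end{equation}
Moreover, for every $i$ we have $G_i\le k$, $\ |z_h|\le3+\zeta_i$ for $h\in J_i$, and
\begin{equation}\label{eq:g}
g_i\le\frac{G_i}k-1+\lambda(3+\zeta_i)\le\lambda(3+\zeta_i).
\end{equation}
\end{lemma}
\begin{proof}
Since $|x_b-e_bu_b|\le a$, conditions~\eqref{eq:stat} give
\begin{align*}
\sum_{b\in A}x_b\cdot\omega&\le ak+\sum_{b\in A}e_bu_b\cdot\omega
=ak+\frac12\sum_{b\in V}\varepsilon_be_bu_b\cdot\omega\\
&=ak+\frac{n\eta}2-\frac14\sum_{b\in V}e_b|u_b-\varepsilon_b\omega|^2 .
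\end{align*}
As $ak+n\eta/2\le k$, this proves~\eqref{eq:half} and hence $G_i\le k$. At least $n-k\ge n/4$ followers lie outside $A_i$, so one of them has $\beta_b\le2\tau$. Applying~\eqref{eq:leader} with this $b$ gives the bound on $|z_h|$, and~\eqref{eq:g} follows from~\eqref{eq:model}.
\end{proof}

If $\tau$ is small and one $G_i$ is nearly maximal, the followers form two opposite camps.

\begin{lemma}\label{lem:camps}
Suppose that $\tau^2\le32\eta\lambda$ and that $G_{i_0}>k-5\ell$ for some $i_0$. Then $V$ splits into two sets $A$ and $B$, with sizes in $[k-10\ell,k]$, and there are numbers $\kappa_i\ge0$ such that $\av_i\kappa_i\le201\eta$ and
\[
|\omega_i+\omega_{i'}|\le\kappa_i+\kappa_{i'}\qquad\text{for } i\in A,\ i'\in B .
\]
\end{lemma}
\begin{proof}
Let $A=A_{i_0}$ and $B=V\setminus A$. Their sizes $k-j_{i_0}$ and $k-s+j_{i_0}$ lie in the stated range. Let $\omega$ be the direction of $\sum_{b\in A}x_b$. By~\eqref{eq:half},
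\[
\sum_{b\in V}e_b|u_b-\varepsilon_b\omega|^2\le20\ell .
\]
Put $\delta_b=|x_b-\varepsilon_b\omega|$ and $\delta^2=\av_b\delta_b^2$. If $e_b\ge\eta/2$, then $|x_b-u_b|=\beta_b$, so
\[
\delta_b^2\le2\beta_b^2+\frac4\eta\,e_b|u_b-\varepsilon_b\omega|^2 .
\]
If $e_b<\eta/2$, then $|x_b|<1$ and $\delta_b\le2\le4\beta_b/\eta$. Therefore
\[
\delta^2\le\frac{16\tau^2}{\eta^2}+\frac{80\ell}{\eta n}\le\frac{592\lambda}\eta\le(25\eta)^2 .
\]
Given $i$, complete its camp to a set $S$ of $k$ followers by adding at most $10\ell$ members of the other camp. Since $|x_b-x_i|\le\delta_b+\delta_i+|\varepsilon_b-\varepsilon_i|$, inequality~\eqref{eq:step} yields $|F_i-x_i|\le\delta_i+2\delta+20\lambda$. As $\omega_i$ is a nearest unit vector to $F_i$,
\[
\kappa_i:=|\omega_i-\varepsilon_i\omega|\le2|F_i-\varepsilon_i\omega|\le4\delta_i+4\delta+40\lambda .
\]
Thus $\av_i\kappa_i\le8\delta+40\lambda\le201\eta$. The last claim is the triangle inequality.
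\end{proof}

The leaders may be able to push one camp outwards, but then the other moves inwards by more. The next lemma expresses this, and it is where the exact threshold appears.

\begin{lemma}\label{lem:pair}
Let $i\ne i'$ and $\kappa=|\omega_i+\omega_{i'}|$. Then
\[
g_i+g_{i'}\le-\frac{2\Delta}k+\lambda\big(20\eta+23\kappa+\zeta_i+\zeta_{i'}\big).
\]
\end{lemma}
\begin{proof}
If the leaders are personalized, we regard the opinions shown to $i$ and to $i'$ as coming from $2\ell$ different leaders. In both cases, then, $|J_i\cup J_{i'}|\le L$. Write
\[
k(2+g_i+g_{i'})=kF_i\cdot\omega_i+kF_{i'}\cdot\omega_{i'}=P+Q,
\]
where $P$ collects the terms due to followers and $Q$ those due to leaders. An opinion heard by only one of $i,i'$ contributes at most its norm. An opinion heard by both contributes at most $\kappa$ times its norm.

Let $m=s-j_i-j_{i'}$. Then $0<m\le10\ell$ and $|A_i\cap A_{i'}|\ge m$. If $\kappa\le1$, we bound the contribution of $b$ by $\kappa a+e_b$ for $b\in A_i\cap A_{i'}$, and by $a+e_b$ for every other $b\in V$. Since $\sum_b(a+e_b)=n$, we get
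\[
P\le n-a(1-\kappa)m\le n-m+10\ell(\eta+\kappa).
\]
If $\kappa>1$, we use instead $P\le G_i+G_{i'}\le n+s\le n-m+20\ell$. In either case,
\[
P\le n-s+j_i+j_{i'}+20\ell(\eta+\kappa).
\]
By Lemma~\ref{lem:single} and $\kappa\le2$, a leader heard by both contributes at most $3\kappa+\zeta_i+\zeta_{i'}$. Hence, with $\triangle$ denoting symmetric difference,
\[
Q\le3|J_i\triangle J_{i'}|+\ell(3\kappa+\zeta_i+\zeta_{i'}).
\]
Finally,
\[
j_i+j_{i'}+3|J_i\triangle J_{i'}|=2|J_i\cap J_{i'}|+4|J_i\triangle J_{i'}|\le4L ,
\]
and $n-s+4L-2k=-2\Delta$.
\end{proof}

We can now show that $W$ contracts in expectation.

\begin{lemma}\label{lem:drift}
Under~\eqref{eq:H}, every configuration satisfies
\[
\E\,W(\xx^+)\le\Big(1-\frac\Delta{8kn}\Big)W(\xx).
\]
\end{lemma}
\begin{proof}
A consensus does not move, so we may adopt the normalization above. Let $\Psi=\av_i(\eta+g_i)_+^2$. Keeping $c=0$ and $a=1-\eta$ in the definition of $W(\xx^+)$ gives
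\[
\E\,W(\xx^+)\le W(\xx)+\tfrac1n(\Psi-\eta^2-\tau^2).
\]
Since $W(\xx)=\eta+\tau^2$ and $\Delta/(8k)\le\lambda\le\frac12$, it suffices to prove
\begin{equation}\label{eq:goal}
\Psi\le\eta^2+\frac{\tau^2}2-\frac{\eta\Delta}{8k}.
\end{equation}

Suppose first that $\tau^2\ge32\eta\lambda$. By~\eqref{eq:g} and Minkowski's inequality,
\[
\Psi\le(\eta+3\lambda+4\lambda\tau)^2\le(\eta+3\lambda)^2+9\eta\lambda\tau+16\lambda^2\tau^2\le\eta^2+7\eta\lambda+\frac{\tau^2}4 ,
\]
where we used $9\eta\lambda\tau\le\tau^2/8+162\eta^2\lambda^2$ and $\lambda\le\eta^3\le10^{-3}$. The right side is at most $\eta^2+\tau^2/2-\eta\lambda$, so~\eqref{eq:goal} holds.

From now on $\tau^2<32\eta\lambda$, which implies $4\tau\le3\eta<1$. If $G_i\le k-5\ell$ for all $i$, then~\eqref{eq:g} gives
\[
\Psi\le(\eta-2\lambda+4\lambda\tau)^2\le(\eta-\lambda)^2\le\eta^2-\eta\lambda ,
\]
and~\eqref{eq:goal} holds again.

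In the remaining case Lemma~\ref{lem:camps} applies. Put
\[
\tilde g_i=\max\{g_i,-19\lambda\},\qquad\nu_i=10\eta+23\kappa_i+\zeta_i .
\]
Then $\tilde g_i\le\lambda(3+\zeta_i)$ and $\av_i\nu_i\le4636\eta$. For $i\in A$ and $i'\in B$ we have
\[
\tilde g_i+\tilde g_{i'}\le-\frac{2\Delta}k+\lambda(\nu_i+\nu_{i'}).
\]
Indeed, this follows from Lemma~\ref{lem:pair} if neither term is truncated. If, say, $\tilde g_{i'}=-19\lambda$, the left side is at most $-16\lambda+\lambda\zeta_i$, and $2\Delta/k\le16\lambda$.

Match members of $A$ with members of $B$ in disjoint pairs, leaving at most $10\ell$ followers unmatched. An unmatched follower satisfies $\tilde g_i\le-\Delta/k+11\lambda+\lambda\nu_i$. Summing over $V$, we find
\[
\av_i\tilde g_i\le-\frac\Delta k+4636\lambda\eta+110\lambda^2\le-\frac\Delta k+4700\lambda\eta .
\]
Also $|\tilde g_i|\le\lambda(19+\zeta_i)$, so $\av_i\tilde g_i^2\le400\lambda^2\le40\lambda\eta^2$. Therefore
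\[
\Psi\le\av_i(\eta+\tilde g_i)^2\le\eta^2-\frac{2\eta\Delta}k+10^4\lambda\eta^2=\eta^2-\frac{\eta\Delta}k ,
\]
by the choice of $\eta$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{The threshold}

The two contraction estimates yield the convergence result.

\begin{theorem}\label{thm:main}
Let $n\ge k\ge2$, and let the updating followers be independent and uniform on $V$. In every dimension, consensus is robust under either of the following conditions:
\begin{itemize}
\item[(a)] $n+8\ell<2k$;
\item[(b)] $\Delta=2k-n-2L\ge10^4\,\ell\,(\ell/k)^{1/3}$.
\end{itemize}
Under (b), for every strategy and every $t\ge0$,
\begin{equation}\label{eq:rate}
\E\,\sigma^2(\xx(t))\le10^4\ell\,\Big(1-\frac\Delta{10kn}\Big)^t\sigma^2(\xx(0)).
\end{equation}
\end{theorem}
\begin{proof}
Assume (b). If $s\le10\ell$, then~\eqref{eq:H} holds, and~\eqref{eq:rate} follows from Lemma~\ref{lem:drift}, inequality~\eqref{eq:equiv} and $1/\eta\le10^4\ell$. If $s>10\ell$, it follows from Lemma~\ref{lem:var}, since $s-8\ell\ge s/5\ge\Delta/5$. Under (a), Lemma~\ref{lem:var} applies directly. In all cases there are $M$ and $\rho<1$, depending only on $n,k,\ell$, such that
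\[
\E\,\sigma(\xx(t))\le M\rho^t\sigma(\xx(0)).
\]
By~\eqref{eq:step} with $S=V$, the conditional expectation of the length of step $t$ is at most
\[
\av_i\av_b|x_b(t)-x_i(t)|\le\sqrt2\,\sigma(\xx(t)).
\]
Summing over $t$ proves~\eqref{eq:robust} with $K=\sqrt2M/(1-\rho)$. The trajectory thus has finite length almost surely, so it converges. Its limit has $\sigma=0$ almost surely, by Fatou's lemma.
\end{proof}

\begin{coro}\label{cor:iff}
Let $n\ge k\ge10^{12}\ell^4$. Consensus is robust to $\ell$ public leaders if and only if $n+2\ell<2k$. It is robust to $\ell$ personalized leaders if and only if $n+4\ell<2k$.
\end{coro}
\begin{proof}
If $\Delta>0$, then $\Delta\ge1$ and condition (b) holds. If $\Delta\le0$, then $n\ge2k-4\ell>k$ and Proposition~\ref{prop:split}(i) applies.
\end{proof}

More generally, the same two results show that whenever $\ell=o(k)$, robustness is lost at $2k-n=(2+o(1))L$.

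\section{Conclusion}

We have shown that the resistance of a $k$-nearest-neighbors consensus to outside influence depends on the size of the group, once small disagreements are allowed. For a fixed number of leaders and large $k$, each public leader lowers the bound $n<2k$ of~\cite{RF18} by exactly two, and each personalized leader lowers it by exactly four. Thus, for large $k$, consensus is robust to one personalized leader if $n\le2k-5$. From suitable initial conditions, this leader can keep the group split if $n=2k-4$, and can take all of it to any target if $n\ge2k-3$.

The constant $10^{12}$ has not been optimized, and for groups of practical size the usable guarantee is $n+8\ell<2k$. We do not know whether the thresholds of Corollary~\ref{cor:iff} remain exact when $\ell$ is comparable to $k$. We also leave open when public leaders, who can drag part of the group away, can steer all of it.

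\end{document}
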